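\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\alg}{\textsf{PEARL-SGD}}

\title{Multiplayer Federated Learning:\\
A Short Mean--Variance Proof of Convergence for PEARL-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Per-Player Local SGD (\alg), the players of a game take several stochastic
gradient steps between exchanges of their actions. Yoon, Choudhury and Loizou
proved that this method converges linearly to a neighborhood of equilibrium when
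the game is quasi-strongly monotone and star-cocoercive. Most of their proof is
spent on correlations between the noise of one local step and the gradients of
later steps. We give a short proof in which these correlations never appear. It
follows the mean and the variance of the local iterate, each of which obeys a
telescoping inequality. We obtain the theorem with its original assumptions,
step-size range and contraction factor, and with one of its error terms removed.
As a consequence, $T$ local steps achieve error $\tilde O(1/T)$ with $O(\log T)$
communication rounds, where the original analysis needed order $\sqrt T$.
\end{abstract}

\section{Introduction}

Multiplayer Federated Learning (MpFL), introduced by Yoon, Choudhury and
Loizou~\cite{YCL}, concerns clients who have different objectives and search for
a Nash equilibrium through a server. Its basic algorithm is \alg, in which every
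player takes $\tau$ stochastic gradient steps against the last announced actions
of the others. The main theorem about this algorithm \cite[Theorem~3.4]{YCL}
states that, after $R$ rounds with a suitable step-size $\gamma$,
\begin{equation}\label{eq:original}
\begin{split}
\E\|\x_{\tau R}-\x_\star\|^2
\le{}&(1-\gamma\tau\mu\zeta)^R\|\x_0-\x_\star\|^2\\
&+\Big(1+(\tau-1)\Big((4+\sqrt3q)\gamma\tau L_{\max}+\frac{q}{2\tau}\Big)\Big)
\frac{\gamma\sigma^2}{\mu\zeta}.
\end{split}
\end{equation}
The parameters are defined in Sections~\ref{sec:setting} and~\ref{sec:results}.

The proof in \cite{YCL} controls the expected squared distance that a player
travels during a round. Expanding this square produces inner products between
noise vectors and later gradients. These do not have mean zero, because a later
gradient is evaluated at a point that the noise has moved. The resulting estimate
takes six auxiliary lemmas, and it is the source of the term
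$(4+\sqrt3q)\gamma\tau L_{\max}$ in \eqref{eq:original}.

We avoid this expansion by separating the mean of the local iterate from its
variance. A gradient step on a smooth convex function is nonexpansive, so it
cannot increase the variance. The mean is a deterministic sequence, and the
triangle inequality keeps it close to a straight line. These two facts reduce a
whole round to the usual calculation for a single gradient step.

\subsection{Main contributions}

\begin{itemize}
\item \textbf{A short proof at full strength.} We derive \eqref{eq:original},
with its printed constants, from one elementary lemma about SGD. The whole
argument is in Appendices~\ref{app:outline}--\ref{app:main}. Its only outside
ingredient is the cocoercivity of a smooth convex gradient, a textbook fact that
the original proof also uses.

\item \textbf{A smaller neighborhood.} The proof shows that the term
$(4+\sqrt3q)\gamma\tau L_{\max}$ can be deleted (Theorem~\ref{thm:main}).
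Logarithmically many communication rounds therefore suffice
(Corollary~\ref{cor:rounds}).

\item \textbf{The remaining guarantees.} The other convergence results of
\cite{YCL} follow in a few lines each; see Table~\ref{tab:summary}.
\end{itemize}

\begin{table}[h]
\centering
\caption{The guarantees of \cite{YCL} and their counterparts here. Every row
keeps the original assumptions and covers the original step-sizes.}
\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\toprule
\textit{Setting} & \textit{In \cite{YCL}} & \textit{Here} & \textit{Bound}\\
\midrule
Deterministic & Theorem 3.3 & Theorem~\ref{thm:det} & Same\\
Stochastic, constant step & Theorem 3.4 & Theorem~\ref{thm:main}
  & One term removed\\
Stochastic, step tuned to $T$ & Corollary 3.5 & Corollary~\ref{cor:rounds}
  & One term removed\\
Stochastic, decreasing step & Theorem 3.6 & Theorem~\ref{thm:decreasing}
  & Two terms removed\\
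\bottomrule
\end{tabular}
\end{table}

\section{Multiplayer Federated Learning: Setting and Related Work}
\label{sec:setting}

We recall the model of \cite{YCL} and then describe the earlier analyses closest
to ours.

\subsection{The MpFL setting}

There are $n$ players. Player $i$ controls a block $x^i\in\R^{d_i}$ of the joint
action $\x=(x^1,\dots,x^n)\in\R^D$, and $x^{-i}$ denotes the remaining blocks.
The cost of player $i$ is
$f_i(x^i;x^{-i})=\E_{\xi^i\sim\mathcal D_i}[f_{i,\xi^i}(x^i;x^{-i})]$.
An \emph{equilibrium} is a point $\x_\star$ at which every $x_\star^i$ minimizes
$f_i(\cdot\,;x_\star^{-i})$. Gradients of $f_i$ and $f_{i,\xi^i}$ always refer to
the block $x^i$.

\paragraph{Assumptions on the players.}
The following conditions are imposed for all $i$ and all $\x$.

\begin{assumption}[CVX]
The function $f_i(\cdot\,;x^{-i})$ is convex.
\end{assumption}

\begin{assumption}[SM]
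The function $f_i(\cdot\,;x^{-i})$ is $L_i$-smooth, meaning that its gradient is
Lipschitz with constant $L_i>0$.
\end{assumption}

\begin{assumption}[BV]
The stochastic gradient $\nabla f_{i,\xi^i}(x^i;x^{-i})$ has mean
$\nabla f_i(x^i;x^{-i})$, and
$\E_{\xi^i}\|\nabla f_{i,\xi^i}(x^i;x^{-i})-\nabla f_i(x^i;x^{-i})\|^2
\le\sigma_i^2$.
\end{assumption}

We write $L_{\max}=\max_iL_i$ and $\sigma^2=\sum_i\sigma_i^2$.

\subsection{Comparison with closely related analyses}

\paragraph{The original proof.}
The only previous proof we know in this generality is that of
\cite[Appendix~C]{YCL}. Its Lemmas~C.4--C.9 bound gradient norms along SGD,
couple SGD to an auxiliary gradient descent trajectory, estimate the
noise--gradient correlations, and combine these estimates by induction. We use
none of these steps. We do keep two ideas from \cite{YCL}: a round should be
compared with one step of size $\gamma\tau$, and Young's inequality should be
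applied with a weight proportional to $\sqrt{\ell\mu}$. The one-step calculation
itself is that of Loizou et al.~\cite{LBG}.

Balani, Yoon and Loizou~\cite{BYL} recently placed the theorem in a framework
that also covers compression and variance reduction. For \alg{} they import
Lemmas~C.1 and~C.2 of \cite{YCL}, and hence the chain of estimates above. They
also correct its constants: their Corollary~4.4 has $4+2\sqrt3q$ and
$\sqrt3q/(2\tau)$ where \eqref{eq:original} has $4+\sqrt3q$ and $q/(2\tau)$.
Theorem~\ref{thm:main} implies both versions, so \eqref{eq:original} is true as
printed.

\paragraph{Logarithmic communication in games.}
Zindari et al.~\cite{ZYR} study the same method under the name Decoupled SGD(A).
They already obtain a neighborhood of size $O(\gamma\sigma^2/\mu)$ and a
logarithmic number of rounds, assuming that the joint gradient operator is
strongly monotone and Lipschitz. The games considered here need have neither
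property \cite[Appendix~F.2]{YCL}. Yoon and Loizou~\cite{YL} obtain logarithmic
communication in MpFL with a different algorithm, PEARL-Prox, whose players
solve regularized local problems.

\paragraph{Mean and variance in Local SGD.}
Both halves of our lemma have precedents in federated minimization. The variance
bound is the standard estimate for the dispersion of identical workers in Local
SGD \cite{KMR,WPS}. Glasgow, Yuan and Ma~\cite{GYM} study the mean of SGD and
show that, after $t$ steps, it lies within $O(\gamma^2L\sigma t^{3/2})$ of
gradient descent. Wang et al.~\cite{WDJ} also treat the mean and the variance of
a round separately. Our bound on the mean is a variant of the iterate-bias bound
of \cite{GYM}. It compares the mean directly with a straight line, so that one
recursion accounts for both the deterministic drift and the bias caused by noise.

\section{\alg: Algorithm and Convergence Guarantees}
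\label{sec:results}

This section states the results. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Algorithm and assumptions}

Fix a starting point $\x_0$ and integers $\tau,R\ge1$, and let $T=\tau R$. In
round $p=0,\dots,R-1$ of \alg, the server broadcasts $\x_{\tau p}$. Each player
$i$ then computes
\[
x_{k+1}^i=x_k^i-\gamma_k\nabla f_{i,\xi_k^i}(x_k^i;x_{\tau p}^{-i}),
\qquad k=\tau p,\dots,\tau(p+1)-1,
\]
with fresh samples $\xi_k^i\sim\mathcal D_i$, and returns $x_{\tau(p+1)}^i$ to
the server.

\paragraph{Assumptions on the joint gradient operator.}
Let $\F(\x)=(\nabla f_i(x^i;x^{-i}))_{i=1}^n$.

\begin{assumption}[Quasi-strong monotonicity, QSM]
There are an equilibrium $\x_\star$, with $\F(\x_\star)=0$, and a constant
$\mu>0$ such that $\mu\|\x-\x_\star\|^2\le\langle\F(\x),\x-\x_\star\rangle$ for
all $\x$.
\end{assumption}

\begin{assumption}[Star-cocoercivity, SCO]
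There is a constant $\ell>0$ such that
$\|\F(\x)\|^2\le\ell\langle\F(\x),\x-\x_\star\rangle$ for all $\x$.
\end{assumption}

By Cauchy--Schwarz, these two conditions force $\kappa:=\ell/\mu\ge1$. As in
\cite{YCL}, we consider step-sizes in the range
\begin{equation}\label{eq:step}
0<\gamma\le\frac{1}{\ell\tau+2(\tau-1)L_{\max}\sqrt\kappa}
\end{equation}
and put
\[
q=\frac{L_{\max}}{\sqrt{\ell\mu}},\qquad
\zeta=2-\gamma\ell\tau-2(\tau-1)\gamma L_{\max}\sqrt{\kappa/3}.
\]
Condition \eqref{eq:step} gives $\zeta\ge1$.

\subsection{Convergence of \alg: Deterministic setup}

The first guarantee is \cite[Theorem~3.3]{YCL}. It is the case $\sigma=0$ of
Theorem~\ref{thm:main} below.

\begin{theorem}\label{thm:det}
Under (CVX), (SM), (QSM) and (SCO), run \alg{} with exact gradients and with
$\gamma_k\equiv\gamma$ satisfying \eqref{eq:step}. Then
$\|\x_{\tau R}-\x_\star\|^2\le(1-\gamma\tau\mu\zeta)^R\|\x_0-\x_\star\|^2$.
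\end{theorem}

\subsection{Convergence of \alg: Stochastic setup}

\begin{theorem}[Main theorem]\label{thm:main}
Under (CVX), (SM), (BV), (QSM) and (SCO), run \alg{} with
$\gamma_k\equiv\gamma$ satisfying \eqref{eq:step}. Then
\[
\E\|\x_{\tau R}-\x_\star\|^2
\le(1-\gamma\tau\mu\zeta)^R\|\x_0-\x_\star\|^2
+\Big(1+\frac{(\tau-1)q}{2\tau}\Big)\frac{\gamma\sigma^2}{\mu\zeta}.
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

The factor multiplying $\gamma\sigma^2/(\mu\zeta)$ is at most $1+q/2$ for every
$\tau$. This is what allows long rounds.

\begin{corollary}\label{cor:rounds}
Let $K=(1+2q)\kappa$. Under the five assumptions of Theorem~\ref{thm:main},
every constant step-size $0<\gamma\le1/(\mu\tau K)$ gives
\begin{equation}\label{eq:cor}
\E\|\x_T-\x_\star\|^2\le e^{-\gamma\mu T}\|\x_0-\x_\star\|^2
+\Big(1+\frac q2\Big)\frac{\gamma\sigma^2}{\mu}.
\end{equation}
If $T\ge2$ and $R\ge2K\log T$, the choice $\gamma=2\log T/(\mu T)$ therefore
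yields
\[
\E\|\x_T-\x_\star\|^2\le\frac{\|\x_0-\x_\star\|^2}{T^2}
+\frac{(2+q)\sigma^2\log T}{\mu^2T}.
\]
\end{corollary}

\paragraph{Communication complexity.}
Thus $O(K\log T)$ rounds give the rate $\tilde O(1/T)$, compared with order
$\sqrt T$ rounds in \cite{YCL}. The bound \eqref{eq:cor} also contains
\cite[Corollary~3.5]{YCL}. There $\gamma=1/(\mu\eta(1+2q))$, where
$T=2(1+2q)\eta\log\eta$ and $\eta>\kappa\tau$. With this choice,
\eqref{eq:cor} bounds the error by
$\|\x_0-\x_\star\|^2/\eta^2+\sigma^2/(\mu^2\eta)$, and
$1/\eta=\tilde O((1+q)/T)$.

\paragraph{Decreasing step-sizes.}
For the schedule of \cite[Theorem~3.6]{YCL}, which does not depend on $T$, only
the first two of the four terms in the original bound are needed.

\begin{theorem}\label{thm:decreasing}
Under the five assumptions of Theorem~\ref{thm:main}, let $K=(1+2q)\kappa$. In
round $p$ use the step-size $\lambda_p/(\mu\tau)$, where $\lambda_p=1/K$ for
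$p<2K$ and $\lambda_p=(2p+1)/(p+1)^2$ for $p\ge2K$. Then, for every $R\ge1$,
\[
\E\|\x_T-\x_\star\|^2
\le\frac{4K^2\tau^2\|\x_0-\x_\star\|^2}{e^2T^2}
+\frac{(4+2q)\sigma^2}{\mu^2T}.
\]
\end{theorem}

\section{Conclusion}

A round of \alg{} obeys the same variance bound as one step of size $\gamma\tau$
with a minibatch of $\tau$ samples, and it has nearly the same mean. Both facts
come from nonexpansiveness. Together they prove all the convergence guarantees
of \cite{YCL}, and they show that the unmodified algorithm needs only
logarithmically many rounds under the original assumptions.

\appendix

\section{Proofs for \alg}\label{app:proofs}

\subsection{Key lemma and proof outline}\label{app:outline}

During a round the players jointly run SGD on one smooth convex function. We
show \textbf{(i)} that such a run ends near the result of a single long gradient
step, and \textbf{(ii)} that the contraction of the long step absorbs the
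difference. Step (i) is the following lemma. For a random vector $y$, write
$\Var(y)=\E\|y-\E y\|^2$, so that for every fixed vector $z$,
\begin{equation}\label{eq:mv}
\E\|y-z\|^2=\|\E y-z\|^2+\Var(y).
\end{equation}

\begin{lemma}\label{lem:sgd}
Let $h\colon\R^D\to\R$ be convex and $L$-smooth, and let $\gamma>0$ satisfy
$(\tau-1)\gamma L\le2$. From a fixed point $y_0$, with $g=\nabla h(y_0)$, run
$y_{t+1}=y_t-\gamma(\nabla h(y_t)+\varepsilon_t)$, where
$\E[\varepsilon_t\mid y_t]=0$ and $\E\|\varepsilon_t\|^2\le\sigma^2$. Then
\[
\Var(y_\tau)\le\tau\gamma^2\sigma^2,\qquad
\|\E y_\tau-(y_0-\gamma\tau g)\|
\le\gamma^2L\binom{\tau}{2}\sqrt{\|g\|^2+\frac{\sigma^2}{\tau}}.
\]
\end{lemma}

We use one standard fact \cite[Theorem~2.1.5]{Nes}: a convex $L$-smooth function
$h$ satisfies, for all $y,z$,
\begin{equation}\label{eq:coco}
\|\nabla h(y)-\nabla h(z)\|^2\le L\langle\nabla h(y)-\nabla h(z),y-z\rangle.
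\end{equation}

\subsection{Proof of Lemma~\ref{lem:sgd}}

The case $\tau=1$ is immediate, so let $\tau\ge2$. Then
$\theta:=\gamma L/2\le1$. Translate so that $y_0=0$, and put
$N(y)=y-\frac2L(\nabla h(y)-g)$. We have $N(0)=0$, and expanding the square in
$\|N(y)-N(z)\|^2\le\|y-z\|^2$ gives exactly \eqref{eq:coco}. Thus $N$ is
nonexpansive, and so is the gradient step
\[
S(y):=y-\gamma\nabla h(y)=(1-\theta)y+\theta N(y)-\gamma g.
\]

\paragraph{Variance.}
By \eqref{eq:mv}, $\Var(S(y_t))\le\E\|S(y_t)-S(\E y_t)\|^2\le\Var(y_t)$. Since
$y_{t+1}=S(y_t)-\gamma\varepsilon_t$ and $\E[\varepsilon_t\mid y_t]=0$, it
follows that $\Var(y_{t+1})\le\Var(y_t)+\gamma^2\sigma^2$. Hence
$\Var(y_t)\le t\gamma^2\sigma^2$ for all $t\le\tau$.

\paragraph{Mean.}
Let $b_t=\E y_t+t\gamma g$. Then $b_0=0$, and $\E y_{t+1}=\E S(y_t)$ reads
\[
b_{t+1}=(1-\theta)b_t+\theta\big(t\gamma g+\E N(y_t)\big).
\]
The vector $y_t-b_t$ has mean $-t\gamma g$ and variance at most
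$t\gamma^2\sigma^2$, so
\[
\|\E N(y_t)\|\le\E\|y_t\|\le\|b_t\|+\E\|y_t-b_t\|
\le\|b_t\|+\gamma\sqrt{t^2\|g\|^2+t\sigma^2}.
\]
The last two displays and the concavity of the square root give
\[
\|b_{t+1}\|-\|b_t\|
\le\frac{\gamma^2L}{2}\Big(t\|g\|+\sqrt{t^2\|g\|^2+t\sigma^2}\Big)
\le\gamma^2L\sqrt t\,\sqrt{t\|g\|^2+\sigma^2/2}.
\]
The right side vanishes at $t=0$. Summing, and applying Cauchy--Schwarz to the
terms $t=1,\dots,\tau-1$, we get
\[
\|b_\tau\|\le\gamma^2L\sqrt{\binom{\tau}{2}}
\sqrt{\binom{\tau}{2}\|g\|^2+\frac{(\tau-1)\sigma^2}{2}}
=\gamma^2L\binom{\tau}{2}\sqrt{\|g\|^2+\frac{\sigma^2}{\tau}},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition on the history up to the start of round $p$, and write $\E_p$ for the
conditional expectation. Put $\x=\x_{\tau p}$ and
\[
r=\|\x-\x_\star\|,\quad
P=\langle\F(\x),\x-\x_\star\rangle,\quad
s=\sqrt{\|\F(\x)\|^2+\tfrac{\sigma^2}{\tau}},\quad
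\beta=\gamma^2L_{\max}\tbinom{\tau}{2},\quad
M=\sqrt{\ell\mu}.
\]
In this notation (QSM) and (SCO) say
\begin{equation}\label{eq:game}
\mu r^2\le P,\qquad s^2\le\ell P+\sigma^2/\tau.
\end{equation}
By \eqref{eq:step}, the nonnegative numbers $\gamma\tau\ell$ and
$2(\tau-1)\gamma L_{\max}\sqrt\kappa$ have sum at most $1$. Their product
$4\kappa\beta M$ is therefore at most $1/4$, so $\beta\le1/(16M)$.

The round is a run of SGD from $\x$ on $h(\mathbf y)=\sum_if_i(y^i;x^{-i})$,
with noise variance at most $\sigma^2$. This function is convex and
$L_{\max}$-smooth because its summands depend on separate blocks. Also
$\nabla h(\x)=\F(\x)$ and $(\tau-1)\gamma L_{\max}\le1/2$. Let
$\mathbf a=\x-\gamma\tau\F(\x)-\x_\star$. By (SCO),
$\|\mathbf a\|^2\le r^2-\gamma\tau(2-\gamma\tau\ell)P\le r^2$. Hence
\eqref{eq:mv} and Lemma~\ref{lem:sgd} give
\begin{equation}\label{eq:split}
\begin{split}
\E_p\|\x_{\tau(p+1)}-\x_\star\|^2
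&\le(\|\mathbf a\|+\beta s)^2+\tau\gamma^2\sigma^2\\
&\le r^2-2\gamma\tau P+\gamma^2\tau^2s^2+\beta(2rs+\beta s^2).
\end{split}
\end{equation}
Young's inequality gives $2rs\le\frac{16}{15}Mr^2+\frac{15}{16}s^2/M$. Together
with $\beta\le1/(16M)$ and \eqref{eq:game}, this shows
\[
2rs+\beta s^2\le\frac{16}{15}Mr^2+\frac{s^2}{M}
\le\frac{31}{15}\sqrt\kappa\,P+\frac{\sigma^2}{\tau M}
\le4\sqrt{\kappa/3}\,P+\frac{\sigma^2}{\tau M}.
\]
Insert this and \eqref{eq:game} in \eqref{eq:split}. Since
$2\gamma\tau-\gamma^2\tau^2\ell-4\beta\sqrt{\kappa/3}=\gamma\tau\zeta>0$, we
obtain
\begin{equation}\label{eq:round}
\begin{split}
\E_p\|\x_{\tau(p+1)}-\x_\star\|^2
&\le r^2-\gamma\tau\zeta P
+\Big(\gamma^2\tau^2+\frac{\beta}{M}\Big)\frac{\sigma^2}{\tau}\\
&\le(1-\gamma\tau\mu\zeta)\,r^2
+\gamma^2\tau\sigma^2\Big(1+\frac{(\tau-1)q}{2\tau}\Big).
\end{split}
\end{equation}
Finally, $0<\gamma\tau\mu\zeta\le\gamma\tau\ell(2-\gamma\tau\ell)\le1$. Take
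expectations in \eqref{eq:round}, iterate over the rounds, and use
$\sum_{j\ge0}(1-\gamma\tau\mu\zeta)^j=1/(\gamma\tau\mu\zeta)$. This proves
Theorem~\ref{thm:main}, and with it \eqref{eq:original} and
Theorem~\ref{thm:det}. \qed

\subsection{Proof of Corollary~\ref{cor:rounds}}

Since $\mu\tau K=\ell\tau+2\tau L_{\max}\sqrt\kappa$, every
$0<\gamma\le1/(\mu\tau K)$ satisfies \eqref{eq:step}. Now \eqref{eq:cor} follows
from Theorem~\ref{thm:main}, using $\zeta\ge1$ and $1-u\le e^{-u}$. The
step-size $2\log T/(\mu T)$ is at most $1/(\mu\tau K)$ exactly when
$R\ge2K\log T$, and substituting it gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:decreasing}}

We use the step-size switching argument of Gower et al.~\cite{GLQ}, as does
\cite{YCL}. Let $A_p=\E\|\x_{\tau p}-\x_\star\|^2$ and
$C=(1+q/2)\sigma^2/(\mu^2\tau)$. The theorem is the case $p=R$ of
\begin{equation}\label{eq:induction}
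p^2A_p\le4K^2e^{-2}A_0+4Cp.
\end{equation}
For $p\le\lceil2K\rceil$, all earlier rounds use the step-size $1/(\mu\tau K)$,
so \eqref{eq:cor} gives $A_p\le e^{-p/K}A_0+C/K$. This implies
\eqref{eq:induction}, because $p^2e^{-p/K}\le4K^2e^{-2}$ and $p\le4K$.

For $p\ge\lceil2K\rceil$ we have $\lambda_p\le2/(p+1)\le1/K$, so the step-size
of round $p$ satisfies \eqref{eq:step}. Then \eqref{eq:round} and $\zeta\ge1$
give $A_{p+1}\le(1-\lambda_p)A_p+C\lambda_p^2$. Multiplying by $(p+1)^2$ yields
$(p+1)^2A_{p+1}\le p^2A_p+4C$, and \eqref{eq:induction} follows by induction.
\qed

\end{document}
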